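# Can a $Q^*$-Prior Be Learned? Minimax Rates and Episode Thresholds in Finite-Horizon Meta-RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-reinforcement learning with a Gaussian prior on the optimal action-value function begins by estimating that prior from $K$ tasks, each observed for $N$ episodes. In bandits, a constant $N$ gives error $K^{-1/2}$. We ask how large $N$ must be in a tabular MDP of fixed size. If each stage $Q_h^*$ is Gaussian and the horizon is at least three, the minimax error for the prior mean has exact order
$$\frac1{\sqrt K}+\frac{\log N}{N\min\{N,\log K\}}.$$
The prior is then not identifiable even from infinitely many tasks, and the bandit rate requires $N\gtrsim\sqrt K$. If the stages are *jointly* Gaussian, $N\gtrsim\log K$ is necessary and sufficient. The estimator for this case uses only tasks whose optimal actions are well separated, and it also recovers the full covariance. The lower bounds hold for every adaptive learner, with exactly Gaussian priors and known covariances.

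## 1. Introduction

An agent facing many related tasks can use the early ones to learn a prior for the later ones. This idea is well developed for Thompson sampling in bandits (Kveton et al. 2021, Simchowitz et al. 2021, Bastani et al. 2022). Zhou, Chen and Chen (2025) carry it to finite-horizon MDPs by placing a Gaussian prior on each stage of $Q^*$. Their algorithm MTSRL averages per-task least-squares estimates and passes the result to a posterior sampler, TSRL. Their analysis relies on this average having error $\tilde O(K^{-1/2})$, however short the tasks are.

A reward is observed with mean-zero noise. An optimal value is different, because it contains maxima of quantities that a short task does not reveal. This raises a question that comes before any regret analysis: **how many episodes per task does it take to learn a $Q^*$-prior?**

**Challenges.** The Gaussian assumption restricts a nonlinear image of the task and leaves the transitions free to depend on $Q^*$. An estimator must exploit it without knowing the law of rewards and transitions. A lower bound must hide a shift of the prior mean while keeping the prior exactly Gaussian, tails included.

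**Our Contributions.**

- **An exact minimax rate.** We determine the error for stagewise Gaussian priors up to constants, for all $K,N$ and every horizon $H\ge3$.
- **Non-identifiability.** Two such priors can have means $c\log N/N^2$ apart and still generate identically distributed data.
- **An exponential gain from joint Gaussianity.** The number of episodes per task that is necessary and sufficient for error $O(K^{-1/2})$ has the following order. The first column is the classical bandit case.

| Prior on $Q^*$ | $H=1$ | $H=2$ | $H\ge3$ |
|---|---|---|---|
| Gaussian at each stage | $1$ | $\sqrt K/\log K$ | $\sqrt K$ |
| Jointly Gaussian | $1$ | $\log K$ | $\log K$ |

### 1.1 Related Work and Our Distinctions

**Learned priors.** The bandit papers above estimate the prior from reward observations. Zhou, Chen and Chen (2025, Appendix D) treat their Bellman regression estimates as unbiased in the same way. It is well known that a maximum of estimates is biased (Smith and Winkler 2006). *We show that the obstacle is not specific to least squares: in our model, no estimator attains $\tilde O(K^{-1/2})$ for fixed $N$ and $H\ge2$.*

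**Populations of parameters.** For $K$ coins tossed $N$ times each, Tian et al. (2017) and Vinayak et al. (2019) obtain the Wasserstein rates $1/N$ and $1/\sqrt{N\log K}$. Lee and Kennedy (2026) give minimax rates for smooth mixing densities. Related incidental-parameter problems arise in panel data (Dhaene and Weidner 2023). *Our task law need not have a density. The constraint on $Q^*$ alone squares the Wasserstein rates, up to a necessary factor $\log N$. Its joint version makes the bias exponentially small.*

**Functional estimation.** Polynomial approximation and moment matching come from Lepski et al. (1999) and Cai and Low (2011). The Taylor correction of Section 3.1 is also known (Jiao and Han 2020, Zhou, Li and Zhang 2021, Koltchinskii and Li 2023). Recovering a Gaussian from part of its range is studied by Daskalakis et al. (2018), and we do it by weighted score matching (Hyvärinen 2007). *The new ingredients are selection on unobserved action gaps and moment-matching constructions that preserve an exact Gaussian law through the Bellman equation.*

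## 2. Problem Formulation with $Q^*$-Priors

### 2.1 Model Setup

There are $S$ states, $A$ actions and $H$ stages, all at least $2$. The initial state is uniform. A task is a point $x=(r,P)$ of the convex set $\mathcal X\subset\mathbb R^d$ of mean rewards and transition kernels. Playing $a$ at $(h,s)$ returns a reward drawn from $\mathcal N(r_h(s,a),1)$ and, for $h<H$, an independent next state drawn from $P_h(\cdot\mid s,a)$.

We write $Q=(Q_1,\dots,Q_H)$ for the optimal action values:
$$Q_H=r_H,\qquad Q_h=r_h+P_hV_{h+1},\qquad V_h(s)=\max_aQ_h(s,a).\tag{1}$$
This recursion defines $Q(x)$ for all $x\in\mathbb R^d$. Solving it for $r$ shows that each pair $(Q,P)$ determines one task, and that $\|r\|\le C\|Q\|$ on $\mathcal X$.

Tasks are drawn independently from an unknown law $\Lambda$. A learner plays $N\ge2$ episodes in each of $K\ge2$ tasks, in any adaptive way. We imagine that each triple $(h,s,a)$ of a task holds a *stack* of $N$ independent outcomes, and that each visit reveals the next one.

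Fix $B\ge100SA$. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $S,A,H,B$.

### 2.2 Stagewise and Joint Gaussian Priors

**Assumption 1 (Reachability).** In almost every task, uniformly random actions reach each state at each stage with probability at least $1/B$.

**Assumption 2 (Stagewise prior).** For each $h$, $Q_h\sim\mathcal N(\theta_h^*,\Sigma_h^*)$.

**Assumption 3 (Joint prior).** $Q\sim\mathcal N(\theta^*,\Sigma^*)$.

In both cases $\theta^*=\mathbb EQ$ has norm at most $B$, and the covariance eigenvalues lie in $[1/B,B]$.

Assumption 2 is the prior of Zhou, Chen and Chen with tabular features. We depart from their setting in two ways. Rewards have Gaussian noise, since rewards in $[0,1]$ cannot produce a nondegenerate Gaussian $Q$. Assumption 1 replaces their feature-eigenvalue condition, which tabular features do not satisfy.

Let $\mathcal E_{\rm stage}(K,N)$ be the minimax value of $\mathbb E\|\hat\theta-\theta^*\|$ under Assumptions 1 and 2. Define $\mathcal E_{\rm joint}(K,N)$ likewise under Assumptions 1 and 3.

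## 3. Learning $Q^*$-Priors: Two Estimators

Both estimators play uniformly random actions. Put $n=\lfloor N/(4AB)\rfloor$, and let $\varepsilon>0$ be a sufficiently small constant. We assume that $n$ exceeds a large constant. Otherwise any fixed admissible output satisfies the upper bounds below.

### 3.1 Debiased Averaging

In a given task, let $X_i\in\mathcal X$ collect the $i$-th reward and the one-hot $i$-th next state from every stack. Given $x$, these vectors are i.i.d. with mean $x$.

Let $\hat x$ be the mean of $X_{n+1},\dots,X_{2n}$. Let $U_k$ be the average of $(X_{i_1}-\hat x)\otimes\dots\otimes(X_{i_k}-\hat x)$ over distinct indices $i_1,\dots,i_k\le n$. For smooth $F$ and $1\le m\le n$, set
$$\tilde F=F(\hat x)+\sum_{k=1}^m\frac{\langle\nabla^kF(\hat x),U_k\rangle}{k!}.$$
Let $\operatorname{Avg}_m(F)$ be the average of $\tilde F$ over the $K$ tasks. A task contributes $0$ if some triple was visited fewer than $2n$ times.

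**Lemma 1.** *Suppose $|\partial^\alpha F(y)|\le M_k(1+\|y\|)$ for $y\in\mathcal X$ and $1\le|\alpha|=k\le m+1$. Put $a_k=M_k(C/\sqrt{nk})^k$. Under Assumptions 1 and 2,*
$$\mathbb E|\operatorname{Avg}_m(F)-\mathbb EF(x)|\le Ca_{m+1}+C\Big(\|F(x)\|_{L^2}+\sum_{k=1}^ma_k\Big)\big(K^{-1/2}+e^{-n/4}\big).$$

### 3.2 Smoothing (Stagewise Prior)

Fix an even Schwartz function $\kappa$ on $\mathbb R^d$ with integral one and compactly supported Fourier transform.

**Algorithm 1.**

1. Set $L=\varepsilon\min\{n,\log K\}$ and $T=\sqrt{nL}$.
2. Define $F(y)=\int Q(y-z/T)\kappa(z)\,dz$.
3. Return $\hat\theta=\operatorname{Avg}_n(F)$, computed coordinatewise.

### 3.3 Gap Selection (Joint Prior)

A Gaussian law is determined by its restriction to any cube. We choose a cube on which action 1 is clearly optimal:
$$\mathcal C=\{u:\ u_h(s,1)\in[1,2],\ u_h(s,a)\in[-1,0]\text{ for all }h,s\text{ and }a\ne1\}.$$
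Let $Q^\circ(x)$ be the polynomial obtained from (1) by replacing $V_h(s)$ with $Q_h(s,1)$. Fix a smooth, nonzero function $\chi\ge0$ supported in $\mathcal C$. Write $\bar y=(1,y)$, and let $G$ be a standard Gaussian vector.

**Algorithm 2.**

1. Set $\lambda=\lfloor\varepsilon n\rfloor$.
2. For each entry $f_0$ of the matrices $\chi(y)\bar y\bar y^\top$ and $\nabla(\chi(y)\bar y^\top)$, put $f(u)=\mathbb Ef_0(u+G/\sqrt\lambda)$ and compute $\operatorname{Avg}_{\lambda-1}(f\circ Q^\circ)$. Call the resulting matrices $\hat\Gamma$ and $\hat\Xi$.
3. Solve $\hat\Xi\hat\Gamma^{-1}=(\hat\Sigma+I/\lambda)^{-1}[-\hat\theta,\ I]$.
4. Project $(\hat\theta,\hat\Sigma)$ onto the parameter set. If step 3 fails, return any point of that set.

## 4. Theory: Minimax Analysis

**Theorem 1 (Stagewise prior).** *If $H\ge3$, then*
$$\mathcal E_{\rm stage}(K,N)\asymp\frac1{\sqrt K}+\frac{\log N}{N\min\{N,\log K\}}.$$
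*Moreover, for every $N$ there are two admissible task laws whose prior means differ by at least $c\log N/N^2$, and under which every learner's data have the same distribution for every $K$.*

*If $H=2$ and $\log K\le N$, then $\mathcal E_{\rm stage}(K,N)\asymp K^{-1/2}+1/(N\log K)$.*

*Algorithm 1 attains both rates. The lower bounds hold with known $\Sigma_h^*$.*

**Theorem 2 (Joint prior).** *For every $H\ge2$,*
$$cK^{-1/2+c/N}\le\mathcal E_{\rm joint}(K,N)\le C\big(K^{-1/2}+e^{-cN}\big).$$
*Algorithm 2 attains the upper bound for both $\theta^*$ and $\Sigma^*$. The lower bound holds even when $\Sigma^*=I$ is known.*

The table in Section 1 follows from these theorems. For $H=2$ and $N<\log K$, one also uses that the minimax error is nonincreasing in $N$.

The theorems also bear on prior alignment. Recall that TSRL acts greedily on a Gaussian sample at each stage. The sample has covariance $\Sigma_{\rm post}=(\Sigma_h^{*-1}+W)^{-1}$ and mean $\Sigma_{\rm post}(b+\Sigma_h^{*-1}\theta_h)$. Here $\theta$ is the supplied prior mean, while $W\succeq0$ and $b$ depend on past observations and samples. The *meta-oracle* uses $\theta=\theta^*$, and *meta-regret* is the expected total reward lost relative to it.

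**Corollary 1.**

*(a) Under Assumptions 1 and 3 with known $\Sigma_h^*$, start each task with $\lceil C\log K\rceil\le N$ uniformly random episodes. Then run TSRL with the mean that Algorithm 2 computes from the earlier tasks. Against the meta-oracle with the same warm-up, the meta-regret is $O(N^{3/2}\sqrt K)$.*

*(b) Let $H\ge3$, and let the meta-oracle use no warm-up. For every learner and every task index, under one of the two laws of Theorem 1, the trajectory laws of the learner and the meta-oracle are at least $c\log N/N^2$ apart in total variation.*

Part (b) rules out asymptotic alignment with the oracle. It is not a lower bound on meta-regret, because a learner can outperform the oracle.

## 5. Details about the Lower Bounds

### 5.1 The Hard Tasks

We specify tasks by $(Q,P)$. For $w\in[1/4,3/4]$ and $|\xi|\le1/4$, put
$$P_1(\cdot\mid1,1)=(w,1-w,0,\dots),\qquad P_2(\cdot\mid1,1)=(\tfrac12+\xi,\tfrac12-\xi,0,\dots).$$
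The second row is absent when $H=2$. The other stage-1 rows are uniform on $\{2,\dots,S\}$, and all remaining rows are uniform. Assumption 1 holds for these tasks. Write
$$q=Q_1(1,1),\quad M=\max_{a\ne1}Q_2(1,a),\quad\Delta=Q_2(1,1)-M,\quad D=V_3(1)-V_3(2),$$
and let $Z$ collect all entries of $Q$ except $Q_1(1,1)$ and $Q_2(1,1)$.

Given $Z$, only two mean rewards depend on $(q,\Delta,w,\xi)$:
$$r_1(1,1)=q-w(M+\Delta_+)-(1-w)V_2(2),\qquad r_2(1,1)=\Delta-\xi D+\text{const}(Z).\tag{2}$$
The term $\xi D$ is absent when $H=2$. Both lower bounds use the kink of $\Delta_+=\max\{\Delta,0\}$ to move $q$ without changing low-order moments.

### 5.2 Perturbations That Are Hard to See

In a *reward segment* of tasks, only one mean reward varies. In a *transition segment*, only one transition row varies, and it equals $(t,1-t,0,\dots)$ with $t\in[1/4,3/4]$. A *block* is a signed measure on a segment that annihilates all polynomials of degree at most $m$.

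A *block mixture* $\nu$ is an integral of blocks. We write $\nu^+$ and $\nu^-$ for the integrals of their positive and negative parts, without cancellation, and $|\nu|=\nu^++\nu^-$. The measures $\nu^\pm$ have equal mass.

**Lemma 2.** *Suppose two task laws differ by a block mixture $\nu$, where $|\nu|$ has mass at most $2$. If all segments are reward segments of half-length at most $R$, then for every $\rho>0$ the two laws of one task's stacks are within total variation*
$$(2/\rho)\exp\big(\tfrac12NR^2\sinh^2\rho-m\rho\big).$$
*Transition segments may also be included if $R\ge1$ and $\rho\le1/2$. If only transition segments occur and $m\ge N$, the two laws are equal.*

**Lemma 3.** *(a) Let $I$ be an interval with center $t_0$ and half-length $R$, and let $|v-t_0|\le uR$ with $u\ge1$. There is a signed density $\pi_{v,I}$ on $I$, bounded by $(m+1)^2(2u)^m/R$, such that $\delta_v-\pi_{v,I}$ annihilates polynomials of degree at most $m$.*

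*(b) There is a signed measure $\mu$ on $\{1/(100m)\le|\xi|\le1/4\}$ that annihilates these polynomials and satisfies $\|\mu\|\le4$ and $\mu(\xi<0)=1$.*

Any learner's data are a randomized function of the stacks. So if two prior means are $\tau$ apart and the $K$-task stack laws are within total variation $1/2$, Le Cam's two-point bound gives risk at least $\tau/4$. In particular, take $Q\sim\mathcal N(0,I)$ with $P$ fixed and shift $q$ by $K^{-1/2}$. This gives the lower bound $cK^{-1/2}$ in both models.

## 6. Conclusion

More tasks cannot fully replace longer tasks when the prior is placed on $Q^*$. The required length depends on the joint law of the stages, which TSRL itself never uses.

Our results concern MDPs of fixed size. The constants may be exponential in $S,A,H$, and we make no claim of computational efficiency. The exact rate for $N\ll\log K$ remains open under the joint prior, and under the stagewise prior with $H=2$.

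## References

- Bastani H, Simchi-Levi D, Zhu R (2022) Meta dynamic pricing: Transfer learning across experiments. *Management Science*.
- Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- Daskalakis C, Gouleakis T, Tzamos C, Zampetakis M (2018) Efficient statistics, in high dimensions, from truncated samples. *FOCS*.
- Dhaene G, Weidner M (2023) Approximate functional differencing. arXiv:2301.13736.
- Hyvärinen A (2007) Some extensions of score matching. *Computational Statistics & Data Analysis*.
- Jiao J, Han Y (2020) Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Transactions on Information Theory*.
- Koltchinskii V, Li M (2023) Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
- Kveton B, et al. (2021) Meta-Thompson sampling. arXiv:2102.06129.
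- Lee J, Kennedy EH (2026) Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.
- Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Simchowitz M, et al. (2021) Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509.
- Smith JE, Winkler RL (2006) The optimizer's curse. *Management Science*.
- Tian K, Kong W, Valiant G (2017) Learning populations of parameters. *NeurIPS*.
- Trefethen LN (2013) *Approximation Theory and Approximation Practice*. SIAM.
- Vinayak RK, Kong W, Valiant G, Kakade SM (2019) Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.
- Zhou F, Li P, Zhang CH (2021) High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.
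- Zhou R, Chen C, Chen E (2025) Prior-aligned meta-RL: Thompson sampling with learned priors and guarantees in finite-horizon MDPs. arXiv:2510.05446.

# Appendices

## A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Condition on $x$, and put $z=x-\hat x$ and $\omega_i=X_i-x$. The $\omega_i$ are sub-Gaussian, so $\|z\|_{L^j}\le C\sqrt{j/n}$ for $j\ge1$.

Since $\mathbb E[U_k\mid\hat x]=z^{\otimes k}$, the conditional mean of $\tilde F$ is the Taylor polynomial of $F$ at $\hat x$, evaluated at $x$. The segment between these points lies in $\mathcal X$. Taylor's theorem, Cauchy–Schwarz and $k!\ge(k/e)^k$ give
$$|\mathbb E[\tilde F\mid x]-F(x)|\le(1+\|x\|)a_{m+1}.$$

Next expand $U_k=\sum_j\binom kj\operatorname{Sym}(z^{\otimes(k-j)}\otimes U_j')$. Here $U_j'$ averages the symmetrized products of the $\omega_i$ over the $j$-subsets of $\{1,\dots,n\}$. Different subsets give orthogonal terms, so
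$$\mathbb E\|U'_j\|^2\le C^j\Big/\binom nj\le(Cj/n)^j.$$
Given $\hat x$, the $L^2$ norm of $U_k$ is therefore at most $(\|z\|+C\sqrt{k/n})^k$. Integrating over $\hat x$, and using $M_1$ to bound $F(\hat x)-F(x)$, we get
$$\mathbb E[(\tilde F-F(x))^2\mid x]^{1/2}\le(1+\|x\|)\sum_{k\le m}a_k.$$

Each visit count is binomial with mean at least $4n$. By Chernoff's bound, a task is discarded with probability at most $Ce^{-n/2}$. Discarding changes the mean by at most $C\|\tilde F\|_{L^2}e^{-n/4}$ and does not increase the second moment. Since $\mathbb E\|x\|^2\le C$, averaging over the independent tasks finishes the proof. ∎

**Proof of Lemma 2.** Let $\psi$ be a statistic of the stacks with $|\psi|\le1$. Its expectation $F(t)$ along a segment is an entire function of $t$.

On a reward segment, the Gaussian likelihood gives $|F(t+iy)|\le e^{Ny^2/2}$. On a transition segment, $F$ is a polynomial of degree at most $N$, which proves the last claim. In that case we also have
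$$|F(t+iy)|\le(|t+iy|+|1-t-iy|)^N\le e^{3Ny^2}\quad\text{whenever }t(1-t)\ge1/6.$$

Consider the Bernstein ellipse of the segment with parameter $e^\rho$. For $[1/4,3/4]$ and $\rho\le1/2$, its points satisfy $t(1-t)\ge1/6$ and $|y|\le(\sinh\rho)/4$. So in both cases $|F|\le F_{\max}:=\exp(\frac12NR^2\sinh^2\rho)$ in the ellipse.

Bernstein's theorem (Trefethen 2013, Theorem 8.2) gives a polynomial of degree at most $m$ within $2F_{\max}e^{-m\rho}/(e^\rho-1)$ of $F$ on the segment. Each block annihilates this polynomial. Integrating over the blocks proves the bound. ∎

**Proof of Lemma 3.** (a) Rescale $I$ to $[-1,1]$ and take $\pi_{v,I}=\sum_{k\le m}(k+\frac12)L_k(v)L_k$, where $L_k$ is the Legendre polynomial. We have $|L_k|\le1$ on $I$ and $|L_k(v)|\le(2u)^k$.

(b) Suppose a polynomial $p$ of degree at most $m$ is within $1/4$ of $\mathbf 1\{\xi<0\}$ on the stated set. Let $p_{\max}$ be its maximum modulus on $[-1/4,1/4]$. Bernstein's inequality gives $|p'|\le5mp_{\max}$ on the gap $|\xi|\le1/(100m)$. Hence $p_{\max}\le5/4+p_{\max}/20$, so $p_{\max}\le2$.

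Then $p$ changes by at most $1/5$ across the gap, although it must change by at least $1/2$. So the indicator is at distance at least $1/4$ from these polynomials. The Hahn–Banach and Riesz representation theorems give $\mu$. ∎

## B. Proof of Theorem 1: Upper Bound

Backward induction in (1) shows that, for $x\in\mathcal X$ and $\zeta\in\mathbb R^d$,
$$\|Q(x+\zeta)-Q(x)\|\le Wv,\qquad W=1+\|r\|,\quad v=C\|\zeta\|(1+\|\zeta\|)^H.\tag{3}$$

**Smoothing bias.** Let $\mathrm{gap}=\min_{h,s,a\ne a'}|Q_h(s,a)-Q_h(s,a')|$. Assumption 2 implies that $\mathbb P(\mathrm{gap}\le t)\le Ct$ and that $W$ is sub-Gaussian.

If $\mathrm{gap}>2Wv$, the maximizing actions are the same at $x$ and $x\pm\zeta$. At these three points, $Q$ then agrees with a single polynomial that has degree at most $H$ and is linear in $r$. Using (3) in the remaining case, we get
$$\|Q(x+\zeta)+Q(x-\zeta)-2Q(x)\|\le CW\|\zeta\|^2(1+\|\zeta\|)^H+2Wv\,\mathbf 1\{\mathrm{gap}\le2Wv\}.$$
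Splitting at $W=C\sqrt{\log T}$ gives $\mathbb E[W\mathbf 1\{\mathrm{gap}\le2Wv\}]\le Cv\log T+1/T$. Now put $\zeta=z/T$ and integrate against the even kernel $\kappa$. This yields
$$\mathbb E\|F(x)-Q(x)\|\le C(\log T)/T^2.$$

When $H=2$, the only maxima are those of $r_2$. The second difference is then at most $C\|\zeta\|^2+C\|\zeta\|\mathbf 1\{\mathrm{gap}\le2\|\zeta\|\}$, so the bias is at most $C/T^2$.

**Estimation error.** The Fourier transform of $\kappa$ is smooth and compactly supported, so
$$\int(1+\|z\|)^{H+1}|\partial^\alpha\kappa(z)|\,dz\le C^{|\alpha|+1}.$$
For $|\alpha|=k\ge1$,
$$\partial^\alpha F(y)=T^k\int\big(Q(y-z/T)-Q(y)\big)\partial^\alpha\kappa(z)\,dz.$$
By (3), we have $\|F(x)\|_{L^2}\le C$, and Lemma 1 applies with $M_k=C^kT^{k-1}$. Thus $a_k\le T^{-1}(CL/k)^{k/2}$.

The inequality $(u/k)^k\le e^u$ gives $\sum_ka_k\le Ce^{CL}/T$. For small $\varepsilon$, we have $a_{n+1}\le2^{-n}$ and $e^{CL}\le\min\{K^{1/8},e^{n/8}\}$. The error in Lemma 1 is therefore at most
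$$C\big(K^{-1/2}+K^{-3/8}T^{-1}+e^{-n/8}\big)\le C(K^{-1/2}+T^{-2}).$$
Finally, $T^2\asymp N\min\{N,\log K\}$ and $\log T\le\log N$. ∎

## C. Proof of Theorem 1: Lower Bound

Put $\sigma=\sqrt{\log m}$ if $H\ge3$, and $\sigma=1$ if $H=2$. Let $\tau=c_0\sigma^2/m^2$. The constant $c_0$ is chosen small, and then $m\ge m_0$ is assumed large.

We construct two laws $\Lambda_0,\Lambda_1$ that differ by a block mixture. Under both, $Q_h\sim\mathcal N(0,100I)$ for $h\ge2$. Under $\Lambda_0$, $Q_1\sim\mathcal N(0,I)$. Under $\Lambda_1$, this law is shifted by $\tau$ in the coordinate $q$. Let $\varphi$ be the standard normal density, and put $g(t)=\varphi(t-\tau)-\varphi(t)$.

Every block below is averaged over the following independent entries:

- The entries of $Q_1$ other than $q$ are standard normal.
- The entries of $Q_2$ other than $Q_2(1,1)$ are uniform on $[0,1]$.
- The entries $Q_3(2,a)$ are uniform on $[0,1]$. The other entries of $Q_3$, except $Q_3(1,1)$, are uniform on $[-1,0]$.
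- For $h\ge4$, $Q_h\sim\mathcal N(0,100I)$.

A prescribed $D>0$ is realized by setting $Q_3(1,1)=V_3(2)+D$. When $H=2$, $D$ is only an auxiliary variable.

Comparing densities shows that, for a small constant $c_1$, the $Q_h$-marginals of $|\nu|$ for $h\ge2$ are dominated by $\frac12\mathcal N(0,100I)$ provided that
$$\text{under }|\nu|,\text{ both }\Delta\text{ and }D\text{ have densities at most }c_1e^{-t^2/100}.\tag{4}$$

### C.1 A Short Move

**Lemma 4.** *Let $\gamma>0$, $\eta=\gamma/(1000m)$ and $|b-a|\le2\eta$. There is a block mixture $\mathfrak m(a,b)$ with $q$-marginal $\delta_b-\delta_a$ and zero $Q_h$-marginals for $h\ge2$. The measure $|\mathfrak m(a,b)|$ has mass at most $16$, and under it:*

1. *$D$ has density at most $16/\gamma$, supported on $[\gamma,2\gamma]$.*
2. *$\Delta$ has density at most $C/(\eta+|t|)$, supported on $|t|\le\gamma$.*
3. *The $q$-marginal consists of atoms at $a,b,2b-a$ and a density at most $C/(\eta+|t-a|)$, supported on $|t-a|\le\gamma$.*

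*Proof.* Draw $D$ uniformly from $[\gamma,2\gamma]$. For $|y|\le9\eta$, let $\beta(w,u,y)$ be the image of the measure $\mu$ of Lemma 3(b) under
$$\xi\longmapsto\text{the task with }\ \Delta=y+D\xi,\quad q=u+w(\Delta_+-y).$$
By (2), this is a block. It lies on a transition segment if $H\ge3$, and on a reward segment of half-length $D/4$ if $H=2$.

On the support of $\mu$ we have $|D\xi|\ge10\eta$. So $q=u-wy$ for $\xi<0$, and $q=u+wD\xi$ for $\xi>0$. Hence $\beta(w,u,y')-\beta(w,u,y)$ has $q$-marginal $\delta_{u-wy'}-\delta_{u-wy}$.

Draw $y$ uniformly from $[0,\eta]$ and set $y'=y-4(b-a)$. Define $\mathfrak m(a,b)$ as the average over $y$ and $D$ of
$$\big[\beta(\tfrac12,a+\tfrac y2,y')-\beta(\tfrac12,a+\tfrac y2,y)\big]-\big[\beta(\tfrac14,b+\tfrac y4,y')-\beta(\tfrac14,b+\tfrac y4,y)\big].$$
The two brackets have $q$-marginals $\delta_{2b-a}-\delta_a$ and $\delta_{2b-a}-\delta_b$. Their later-stage marginals are equal.

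For fixed $\xi$, the variable $y+D\xi$ has density at most $\min\{1/\eta,1/(\gamma|\xi|)\}$, supported on $|t|\le\eta+2\gamma|\xi|$. This density is at most $C/(\eta+|t|)$. The bound survives shifts of size $O(\eta)$ and scaling by $w$, which gives claims 2 and 3. Claim 1 and the mass bound follow from $\|\mu\|\le4$. ∎

### C.2 The Tails

Let $J=\lceil m^{2/3}\rceil$. For each integer $j>J$, put
$$\pi_j=\int_{j-1<|v|\le j}g(v)\,\pi_{v,[-1,1]}\,dv,\qquad g_j=g\mathbf 1\{j-1<|t|\le j\}-\pi_j.$$
Then $g_j$ annihilates polynomials of degree at most $m$. Lemma 3(a) gives $\|\pi_j\|_\infty\le(m+1)^2(2j)^me^{-j^2/3}$. Since $m\le j^{3/2}$, both $\|\pi_j\|_\infty$ and $\|g_j\|_1$ are at most $e^{-j^2/4}$.

Take $\xi=0$, $D$ uniform on $[0,1]$, and $\Delta$ uniform on $[4j+1,4j+2]$. Then $E:=V_2(1)-V_2(2)\ge4j$. Map $g_j(t)\,dt$ to the tasks with $q=t$ and $w=\frac12+t/E$. By (2), the mean rewards do not depend on $t$, so this is a block on a transition segment. It has $q$-marginal $g_j$ and zero later-stage marginals. For large $m$, the sum of these blocks satisfies (4) with $c_1/2$ in place of $c_1$.

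The remainder
$$g_0=g-\sum_{j>J}g_j=g\mathbf 1_{[-J,J]}+\sum_{j>J}\pi_j$$
has integral zero. Put $G_0(t)=\int_{-J}^tg_0$. Then, for $|t|\le J$,
$$|g_0(t)|\le C\tau(1+|t|)\varphi(t),\qquad|G_0(t)|\le C\tau\varphi(t).\tag{5}$$
These bounds follow from $\tau J\le1$, $\sum_j\|\pi_j\|_\infty\le\tau$ and $\int_{-\infty}^tg=-\int_{t-\tau}^t\varphi$. For $t>1$, use $G_0(t)=-\int_t^Jg$.

### C.3 The Bulk

Define the local scales
$$\gamma(t)=\frac{\sigma^2}{10(\sigma+|t|)},\qquad\eta(t)=\frac{\gamma(t)}{1000m}.$$
Partition $[-J,J]$ into consecutive intervals $I_i$ with $\int_{I_i}dt/\eta(t)\in[0.4,0.6]$. Let $t_i$ be the right endpoint of $I_i$ and $u_i$ its uniform density. Write $\gamma_i=\gamma(t_i)$ and $\eta_i=\eta(t_i)$.

The function $\log\eta$ is 1-Lipschitz, and $(1+|t|)\eta(t)$ is uniformly small. So $I_i$ and $I_{i+1}$ have lengths in $[\eta_i/4,\eta_i]$, and $\varphi$ varies by a bounded factor on their union.

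Summation by parts gives $g_0=\sum_if_i$, where
$$f_i=g_0\mathbf 1_{I_i}-\Big(\int_{I_i}g_0\Big)u_i+G_0(t_i)(u_i-u_{i+1}).$$
The last term vanishes for the last interval. Each $f_i$ has integral zero and is supported on $I_i\cup I_{i+1}$. By (5), $|f_i|\le C\tau\varphi(t_i)/\eta_i$.

Apply Lemma 4 with $\gamma=\gamma_i$ and set
$$\nu_i=\iint\mathfrak m(a,b)\,u_i(a)f_i(b)\,da\,db.$$
Its $q$-marginal is $f_i$, and $|\nu_i|$ has mass at most $C\tau\varphi(t_i)$. We now bound the marginals of $\sum_i|\nu_i|$.

**The marginals of $\Delta$ and $D$.** The density of $\Delta$ is everywhere at most
$$C\sum_i\frac{\tau\varphi(t_i)}{\eta_i}\le C\tau\int\frac{\varphi}{\eta^2}\le\frac{C\tau m^2}{\sigma^2}=Cc_0.$$
For $|t|\ge1$ it is at most $C\tau\int\varphi/\eta\le C\sigma/m$. The density of $D$ is at most $C\sum_i\tau\varphi(t_i)/\gamma_i\le C/m$.

Both variables are supported on $|t|\le\sigma/5$, where $e^{-t^2/100}\ge m^{-1/2}$. Thus (4) holds with $c_1/2$ in place of $c_1$, for small $c_0$ and large $m$.

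**The marginal of $q$.** After integration over $a$ and $b$, the atoms of Lemma 4 have density at most $C\tau\varphi(t_i)/\eta_i$, supported within $5\eta_i$ of $t_i$. So $|\nu_i|$ has $q$-density at most
$$\frac{C\tau\varphi(t_i)}{\eta_i+|q-t_i|}\,\mathbf 1\{|q-t_i|\le2\gamma_i\}.$$
On this support, $|q|\le2J$, $\eta_i\asymp\eta(q)$, and
$$\varphi(t_i)/\varphi(q)\le e^{2\gamma_i(|t_i|+\sigma)}=e^{\sigma^2/5}\le m^{1/5}.$$
For a given $q$, only $O(m)$ intervals contribute, each of length comparable to $\eta(q)$. The total density is therefore at most
$$Cm^{1/5}(\log m)\frac{\tau}{\eta(q)}\varphi(q)\le Cm^{1/5-1/3}(\log m)\varphi(q)\le\varphi(q)/4.$$

### C.4 Completing the Two Laws

Let $\nu$ be the sum of the tail and bulk mixtures. Its $q$-marginal is $g$, its later-stage marginals vanish, and it satisfies (4).

The $q$-density of $\nu^-$ is at most $\varphi$. Indeed, on $|q|\le2J$, the bulk part, $\sum_j|\pi_j|$ and the negative part $g_-$ of $g$ are each at most $\varphi/4$. Elsewhere only $g_-\le\varphi$ contributes.

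For each $h$, subtract the $Q_h$-marginal of $\nu^-$ from the Gaussian law required under $\Lambda_0$. The results $\Psi_h$ are nonnegative measures with a common mass $p\ge1/2$. Place $\Psi=p^{1-H}\bigotimes_h\Psi_h$ on the tasks with $w=1/2$ and $\xi=0$. Then
$$\Lambda_0=\Psi+\nu^-,\qquad\Lambda_1=\Psi+\nu^+$$
are probability laws with exactly the required marginals. It remains to choose $m$.

- **Any $K$, with $H\ge3$.** Take $m=\max\{N,m_0\}$. Only transition segments occur, so the stack laws are equal by Lemma 2. This proves non-identifiability with $\tau\ge c\log N/N^2$, and covers the case $\log K>N$.
- **$\log K\le N\le K$.** Take $R=1$, $\rho=\frac12\sqrt{(\log K)/N}$ and $m=\lceil C\sqrt{N\log K}\rceil$. Lemma 2 bounds the one-task distance by $4\sqrt{N/\log K}\,K^{1-C/2}$, which is at most $1/(2K)$ for large $C$. Le Cam's bound gives risk at least $c\sigma^2/(N\log K)$, where $\sigma^2\ge\frac12\log N$ if $H\ge3$.
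- **$N>K$.** The claimed rate is of order $K^{-1/2}$, which was proved in Section 5.2. ∎

## D. Proof of Theorem 2: Upper Bound

Fix one of the functions $f_0$ of Algorithm 2. Its Gaussian smoothing $f$ is entire. Since $\mathbb P(\|G\|\ge t)\le Ce^{-t^2/4}$,
$$|f(u+iv)|\le C\exp\big(\tfrac\lambda2\|v\|^2-\tfrac\lambda4\operatorname{dist}(u,\mathcal C)^2\big).\tag{6}$$

**Removing the maxima.** Put $F=f\circ Q^\circ$. If either $Q(x)$ or $Q^\circ(x)$ is at distance less than $1/2$ from $\mathcal C$, then action 1 is greedy for that vector at every $(h,s)$. Backward induction then gives $Q(x)=Q^\circ(x)$. Otherwise (6) bounds both values of $f$. In all cases,
$$|F(x)-f(Q(x))|\le Ce^{-\lambda/16}.$$

**Derivative bounds.** Let $x\in\mathcal X$, and let $\zeta$ be complex with $\|\zeta\|_\infty\le\rho\le\rho_0$, where $\rho_0$ is a small constant. Write $Q^\circ(x+\zeta)=u+iv$. The polynomial $Q^\circ$ is linear in $r$, and $\|r\|\le C\|Q^\circ(x)\|$. Hence
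$$\|u+iv-Q^\circ(x)\|\le C\rho(1+\|Q^\circ(x)\|).$$
For small $\rho_0$, this implies $1+\|Q^\circ(x)\|\le2(1+\|u\|)$, and so $\|v\|\le C\rho(1+\operatorname{dist}(u,\mathcal C))$. Then (6) gives $|F(x+\zeta)|\le Ce^{C\lambda\rho^2}$, uniformly in $x$.

For $1\le|\alpha|=k\le\lambda$, Cauchy's estimate with $\rho=\rho_0\sqrt{k/\lambda}$ yields $|\partial^\alpha F(x)|\le(C\lambda k)^{k/2}$. In Lemma 1 we thus have $a_k\le(C\lambda/n)^{k/2}\le2^{-k}$ for small $\varepsilon$. Consequently,
$$\mathbb E|\operatorname{Avg}_{\lambda-1}(F)-\mathbb Ef_0(Y)|\le C(K^{-1/2}+e^{-cN}),\qquad Y\sim\mathcal N(\theta^*,\Sigma^*+I/\lambda).$$

**Recovering the prior.** Let $\Gamma=\mathbb E[\chi(Y)\bar Y\bar Y^\top]$ and $\Xi=\mathbb E[\nabla(\chi\bar y^\top)(Y)]$. Gaussian integration by parts gives
$$\Xi=(\Sigma^*+I/\lambda)^{-1}[-\theta^*,\ I]\,\Gamma.$$
The density of $Y$ is bounded below on $\mathcal C$, so $\Gamma\succeq cI$. Step 3 of Algorithm 2 is therefore $C$-Lipschitz on a ball of constant radius around $(\Gamma,\Xi)$. Outside that ball, the projected output has bounded error, which is again at most $C\|(\hat\Gamma,\hat\Xi)-(\Gamma,\Xi)\|$. Taking expectations finishes the proof. ∎

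## E. Proof of Theorem 2: Lower Bound

Let $\mathcal N_\pm$ be the Gaussian laws of $Q$ with covariance $I$, mean $\pm\tau$ in the coordinate $q$, and mean zero elsewhere. Here $\tau\le1$, $R\ge1$ and $m$ are chosen below, and $\xi=0$ throughout. We hide the difference $\mathcal N_+-\mathcal N_-$ on the set
$$\mathcal A=\{|q|\le R,\ |\Delta|\le R,\ |M|\le R\}.$$

**Moving $q$ while fixing the rest of $Q$.** Fix $Z$. Put $I^-=[-R,0]$ and $I^+=[8R,9R]$. For $v\in[-R,9R]$, Lemma 3(a) gives $|\pi_{v,I^\pm}|\le C_1^m/R$.

Let $\beta(w,u;v,I)$ be the image of $\delta_v-\pi_{v,I}$ under
$$t\longmapsto\text{the task with }\Delta=t,\quad q=u+wt_+.$$
By (2), it is a block on a reward segment of half-length at most $9R$. For $y\in I^+$ and $|\ell|\le2R$, define
$$\mathfrak u(a,y,\ell)=\beta(\tfrac12,a-\tfrac y2;y,I^-)-\beta(\tfrac12+\tfrac\ell y,a-\tfrac y2;y,I^-).$$
Both values of $w$ lie in $[1/4,3/4]$. The parts on $I^-$ have the same $(q,\Delta)$-marginal, so $\mathfrak u$ has $(q,\Delta)$-marginal $\delta_{(a,y)}-\delta_{(a+\ell,y)}$.

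For $|v|\le R$, define
$$\begin{aligned}\mathfrak w(a,v,\ell)={}&\beta(\tfrac12,a-\tfrac{v_+}2;v,I^+)-\beta(\tfrac12,a+\ell-\tfrac{v_+}2;v,I^+)\\&+\int_{I^+}\mathfrak u\big(a+\tfrac{y-v_+}2,y,\ell\big)\pi_{v,I^+}(y)\,dy.\end{aligned}$$
In the $(q,\Delta)$-marginal, the parts on $I^+$ cancel and leave $\delta_{(a,v)}-\delta_{(a+\ell,v)}$.

Let $g(a)=\varphi(a-\tau)-\varphi(a+\tau)$. Define $\nu$ by integrating
$$\iiint_{|a|,\,|a+\ell|,\,|v|\le R}\mathfrak w(a,v,\ell)\,\frac{g(a)}{2R}\,\varphi(v+M)\,da\,d\ell\,dv$$
against the standard Gaussian law of $Z$, restricted to $|M|\le R$. Since $g$ is odd, the $Q$-marginal of $\nu$ is $(\mathcal N_+-\mathcal N_-)\mathbf 1_{\mathcal A}$.

**Completing the two laws.** The $\Delta$-marginal of $|\mathfrak w(a,v,\ell)|$ is at most $2\delta_v+6C_1^{2m}dt$. Changing $a$ only translates $q$, and $|g|\le\tau$. Given $Z$, the $(q,\Delta)$-density of $|\nu|$ is therefore at most $C\tau C_1^{2m}$.

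This density is supported on $|q|\le6R$, $|\Delta|\le9R$. There the conditional densities of $\mathcal N_\pm$ are at least $ce^{-100R^2}$. Suppose that
$$C\tau C_1^{2m}e^{100R^2}\le\tfrac12.\tag{7}$$
Let $\Psi_\pm$ be $\mathcal N_\pm$ minus the $Q$-marginal of $\nu^\pm$. Then $\Psi_\pm\ge\mathcal N_\pm/2$. Place these measures on the tasks with $w=1/2$, and set
$$\Lambda_\pm=\nu^\pm+\Psi_\pm,\qquad\Lambda'=\nu^-+\Psi_+.$$
Under $\Lambda_\pm$, the vector $Q$ has exactly the law $\mathcal N_\pm$.

We have $\Lambda_+-\Lambda'=\nu$ and $\Psi_+-\Psi_-=(\mathcal N_+-\mathcal N_-)\mathbf 1_{\mathcal A^c}$. By Cauchy–Schwarz and Gaussian tail bounds, for some $c_2>0$,
$$\chi^2(\Lambda'\,\|\,\Lambda_-)\le2\int_{\mathcal A^c}(e^{2\tau q}-1)^2\,d\mathcal N_-\le C\tau^2e^{-2c_2R^2}.\tag{8}$$

**Choosing the parameters.** Set
$$m=\lceil\alpha\log K\rceil,\qquad\rho=4/\alpha,\qquad R^2=\frac{b\log K}N,\qquad\tau=c_3K^{-1/2}e^{c_2R^2}.$$
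Choose $\alpha$ so small that $C_1^{2m}\le CK^{1/8}$. Then choose $b$ so small that
$$e^{(100+c_2)R^2}\le K^{1/8},\qquad\tfrac12N(9R)^2\sinh^2\rho\le\log K.$$
If $R<1$, then $K^{b/N}<e$, and the bound $cK^{-1/2}$ already proves the claim. Otherwise $K\ge e^{2/b}$, which is large when $b$ is small, and (7) holds.

For small $c_3$, (8) shows that the $K$-fold products of $\Lambda'$ and $\Lambda_-$ are within total variation $1/4$. By Lemma 2, the $K$-task stack laws under $\Lambda'$ and $\Lambda_+$ are within $K(2/\rho)K^{-3}\le1/4$. Le Cam's bound gives risk at least
$$\tau/2=\tfrac12c_3K^{-1/2+c_2b/N}.\qquad∎$$

## F. Proof of Corollary 1

(a) Use $\hat\theta=0$ in the first two tasks. By Theorem 2, the estimate used in task $k\le K$ has expected error at most $Ck^{-1/2}$. It is independent of that task.

Condition on the task and on $\hat\theta$. After any common history, the learner's and the oracle's Gaussian samples at stage $h$ have Kullback–Leibler divergence at most $B\|\hat\theta_h-\theta_h^*\|^2/2$, because $\Sigma_{\rm post}\preceq\Sigma_h^*$. The chain rule and Pinsker's inequality bound the total variation between their trajectories by $C\sqrt N\|\hat\theta-\theta^*\|$. This is a prior-sensitivity argument in the manner of Simchowitz et al. (2021).

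The mean rewards over $N$ episodes sum to at most $NH\|r\|$ in absolute value. So task $k$ contributes at most $CN^{3/2}k^{-1/2}$. Summing over $k$ gives the claim.

(b) Take the indistinguishable laws of Appendix C. The learner's first state and action in a given task have the same law under both. The oracle's first action maximizes a sample from the prior. At state 1, it chooses action 1 with probability $1/A$ under $\Lambda_0$, and with probability at least $1/A+c\tau$ under $\Lambda_1$. Since state 1 has probability $1/S$, the triangle inequality gives the claim. ∎
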